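# A Square-Root Law for Learning Slowdown on Service Platforms

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform routes arriving jobs to server-side queues and learns unknown matching rewards only when jobs finish. Sun, Chai and Zhao (2023) bound the resulting "learning slowdown" by a term of order $Q\sqrt{\log T}$, where $Q$ is the expected peak backlog and $T$ is the horizon. We ask how much of this loss is unavoidable when arrivals per slot are bounded and the system starts empty. **Methodology/results:** We compare the platform with one that sees each reward at assignment and has peak backlog $Q$. In an example with two job types and five servers, every policy with feedback at completion falls short by $\Omega(\sqrt Q)$, for all large $Q\le T/4$. Conversely, suppose that no set of job types has an integer total arrival rate and that the mean rewards have independent priors. Then the shortfall can be held to $O(\sqrt{Q\log T}+\log T)$, with queues that are $O(\log T)$ with high probability. For arbitrary rates and rewards, regret can be matched up to a factor $1+\varepsilon$ plus $O(\varepsilon^{-1}\sqrt Q\log T)$, provided $Q\ge\varepsilon^{-1}\log^2T$ bounds the backlog with high probability. **Managerial implications:** Late feedback has a cost that no algorithm can remove. Under the conditions above, that cost grows with the square root of the backlog.

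*Key words:* service platforms; matching; online learning; delayed feedback; lower bounds; queueing

## 1. Introduction

Many appointment-based services name a provider as soon as a request arrives, but learn the quality of the match only after the service. In the meantime, further requests must be assigned. Sun, Chai and Zhao (2023), henceforth SCZ, model this situation and call its effect *learning slowdown*. The regret bounds for both of their algorithms contain a slowdown term proportional to $\sqrt{\log T}$ times the expected running maximum of the backlog. When their queue-based algorithm is tuned to minimize its bound, this term has order $\sqrt{T\log T}$, as large as the term for learning itself.

A term in an upper bound does not show that anything is actually lost. To measure the loss, we change only the time at which rewards are revealed. We allow a comparison policy to see each reward upon assignment, and we ask how closely a policy in the SCZ model can match its payoff. We also consider comparison policies that keep jobs unassigned until a server is free, as in Hsu et al. (2022).

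We prove three results for bounded arrivals and an initially empty system.

- **Slowdown is real.** In a fixed small system, a comparison policy of either kind with backlog at most $Q$ earns $\Omega(\sqrt Q)$ more than every policy in the SCZ model (Theorem 1). Only one mean reward is unknown, and it takes two values.
- **The square root is the right order.** If the arrival rates are in general position and the mean rewards have independent priors, every comparison policy can be matched within $O(\sqrt{Q\log T}+\log T)$ (Theorem 2). The loss is purely additive, and the matching policy needs only logarithmic queues.
- **A version holds without those two assumptions.** For any arrival rates and reward matrix, a policy that sees rewards at assignment can be matched up to a factor $1+\varepsilon$ in regret plus $O(\varepsilon^{-1}\sqrt Q\log T)$ (Theorem 3). Here $Q\ge\varepsilon^{-1}\log^2T$ is a high-probability bound on its backlog.

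At the backlog scale $Q\asymp\sqrt T$ used by SCZ, the worst-case cost of slowdown under the assumptions of Theorem 2 is therefore $T^{1/4}$, up to a factor $\sqrt{\log T}$.

The square root arises because the platform controls its own delay. While queues are short, it can identify the matches that are within $\eta$ of optimal, at a cost of order $(\log T)/\eta$. It can then collect a reserve of $Q$ observations on those matches, at a cost of order $\eta Q$. Balancing the two costs gives $\sqrt{Q\log T}$. The difficulty is to maintain this reserve under capacity constraints, against a comparison policy that may overload servers and use poor matches.

**Organization.** Section 2 reviews related work, and Section 3 gives the model. Section 4 describes the example and two algorithms, whose guarantees appear in Section 5. Section 6 discusses the assumptions, and Section 7 concludes. All proofs are in the E-Companion.

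## 2. Literature Review

The closest work is SCZ, whose model we use. Hsu et al. (2022) and Kim and Vojnovic (2021) learn rewards while jobs wait unassigned. Fu and Modiano (2022) and van Kempen et al. (2024) obtain instance-dependent polylogarithmic regret for routing with unknown payoffs. The latter treat the vertices of the fluid linear program as bandit arms, and our pilot phase borrows this idea. Lykouris and Weng (2024) study queue-delayed feedback in content moderation. These papers bound the regret of particular algorithms. To our knowledge, none determines how much payoff is lost because of the timing of feedback.

For stochastic bandits with exogenous delays, Joulani et al. (2013) simulate an undelayed algorithm from stored observations; see also Mandel et al. (2015). Their additive penalty is linear in the number of outstanding observations. Lancewicki et al. (2021) give bounds in terms of delay quantiles. A linear penalty cannot be avoided in those models, since a fixed delay $d$ makes the first $d$ decisions blind. Xiang et al. (2026) show in bandit convex optimization that the timing of delays matters as well as their size. We use the simulation idea of Joulani et al., but our simulation must respect service capacities, and its penalty is sublinear.

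We also use standard tools: successive elimination (Even-Dar et al. 2006), geometrically growing batches (Perchet et al. 2016), and two-point testing bounds (Lattimore and Szepesvári 2020). Our queue control is a discrete-review rule in the spirit of Harrison (1998). General position plays a related role in dynamic matching with known rewards (Gupta 2022, Kerimov et al. 2023). We impose it at every vertex because the optimal vertex is unknown.

## 3. Model

**Notations.** The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the numbers of types and servers and on the arrival distributions. An event is *overwhelming* if it fails with probability $O(T^{-2})$.

There are $I$ job types, $J$ servers and $T$ slots. Arrivals are independent across types and i.i.d. across slots. Their means $\boldsymbol\lambda=(\lambda_i)$ are known and positive, with $\lambda:=\sum_i\lambda_i<J$. Each server completes one job per slot when it has one, and the system starts empty. We adopt the finite-support assumption of SCZ throughout.

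**Assumption 1.** *At most $M$ jobs arrive in any slot.*

Each pair $e=(i,j)$ has an unknown mean reward $r_e\in[0,1]$. We attach to it a *stack* of i.i.d. Bernoulli$(r_e)$ variables, whose $n$th entry is the reward of the $n$th job assigned to $e$. A policy sees the arrivals of the current slot and may assign them individually. We consider three kinds of policy.

- A *standard* policy assigns each job irrevocably on arrival. Servers work first-come, first-served, and rewards are observed at completion. This is the SCZ model.
- An *instant-feedback* policy faces the same queues, but observes each reward at the end of the slot of assignment.
- A *job-side* policy may keep jobs unassigned. It assigns at most one job to each server per slot and observes the reward at the end of that slot.

Let $A(t)$ be the vector of cumulative arrivals. Let $N_e(t)$ and $D_e(t)$ count assignments and completions on pair $e$. We add *idle pairs* $(0,j)$ with known reward zero, and let $N_{0j}=D_{0j}$ count the idle slots of server $j$. The *backlog* $Q_\Sigma(t)$ is the number of jobs present at the end of slot $t$, and $Q^{\max}(t)$ is its running maximum. Every policy is paid only for completed jobs, so its payoff is $\mathbb E[r\cdot D(T)]$.

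**Oracle linear program.** For a vector $x$ indexed by all pairs, write

$$Bx=\Big(\big(\textstyle\sum_jx_{ij}\big)_{i\ge1},\ \big(\sum_{i\ge0}x_{ij}\big)_j\Big),\qquad b=(\boldsymbol\lambda,\mathbf 1).$$

Let $\mathcal V$ be the vertex set of the polytope $\{x\ge0:Bx=b\}$, and define

$$R^*=\max_{v\in\mathcal V}r\cdot v,\qquad \Delta_v=R^*-r\cdot v,\qquad d_e=\min\{\Delta_v:v_e>0\}.$$

We call $\Delta_v$ the *gap* of $v$. An optimal dual solution $(\beta,\alpha)$ has reduced costs $\rho_{ij}=\beta_i+\alpha_j-r_{ij}\ge0$, where $\beta_0=0$. They satisfy $\rho\cdot v=\Delta_v$.

The regret of a policy $\Pi$ is $Reg^\Pi(r)=TR^*-\mathbb E[r\cdot D(T)]$. We write $Reg^\Pi(\mu)$ for its average under a prior $\mu$ on $r$.

**Lemma 1.** *(i) Every optimal dual solution is nonnegative, and every policy of the three kinds satisfies $Reg^\Pi(r)\ge\mathbb E[\rho\cdot D(T)]$.*

*(ii) If $y\ge0$ and $By=nb$ with $n>0$, then $d_ey_e\le nR^*-r\cdot y$ for every pair $e$.*

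We define the *cost of learning slowdown* as

$$SD(T,Q)=\sup_\mu\Big[\inf_{\Pi'}Reg^{\Pi'}(\mu)-\inf_\Pi Reg^\Pi(\mu)\Big].\tag{1}$$

Here $\mu$ ranges over priors with independent coordinates and $\Pi'$ over standard policies. The policy $\Pi$ ranges over instant-feedback policies with $\mathbb E_\mu[Q^{\max}(T)]\le Q$. The fluid benchmark cancels in (1), so $SD$ is a difference of attainable payoffs.

The following assumption is used only where stated. It holds for almost every $\boldsymbol\lambda$.

**Assumption 2 (general position).** *No nonempty set of job types has an integer total arrival rate.*

Let $\gamma\in(0,1/2]$ be the least distance from such a total to an integer.

**Lemma 2.** *Under Assumption 2, the support $F_v$ of each $v\in\mathcal V$ is a basis, and $v_e\ge\gamma$ on $F_v$. Suppose that $\tau>0$ and $\|h-\tau b\|_1\le\gamma\tau/2$. Then the vertices of $\{x\ge0:Bx=h\}$ correspond one-to-one to the elements of $\mathcal V$. The vertex corresponding to $v$ has support $F_v$, and its positive entries lie in $[\gamma\tau/2,2\tau]$.*

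## 4. Proposed Example and Algorithms

### 4.1. The Example

Fix an integer $m\ge2$. The system $\mathcal S_m$ has two types and $m+3$ servers. In each slot, $m$ type 1 jobs arrive, together with one more with probability $1/4$. One type 2 job arrives with probability $1/2$. Both assumptions hold. The mean rewards are

$$r_{11}=\tfrac34+\sigma\delta,\qquad r_{21}=\tfrac34,\qquad r_{1j}=r_{2j}=\tfrac12\quad(j\ge2),$$

where $0<\delta\le1/8$. Under the prior $\mu_\delta$, the sign $\sigma$ is uniform on $\{-1,1\}$.

Server 1 should always be busy, and it should serve type 2 exactly when $\sigma=-1$. In either case it serves many type 1 jobs, so observations of $r_{11}$ cost nothing. What matters is whether they come before or after the type 2 decisions.

### 4.2. A Pilot Phase

Both algorithms convert a given comparison policy $\Pi$ into a standard policy. Each has its own way to *play* a vertex, described below. Both begin with the following procedure, where $K\ge1$, the precision $\eta\le1/2$ is a power of two, and $C_0$ is a large constant.

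**Pilot$(K,\eta)$.** All vertices start active. In phase $p=1,\dots,\log_2(1/\eta)$:

1. Play each active vertex for $C_04^p\log T$ slots, rounded up to whole slots or rounds.
2. Let $\hat r$ hold the empirical means. The estimated gap of an active $v$ is $\max_{v'\text{ active}}\hat r\cdot(v'-v)$.
3. Deactivate every vertex whose estimated gap exceeds $K2^{-p}$.

### 4.3. Shadowing Algorithm

This algorithm uses Assumption 2 and a prior with independent coordinates. It runs $\Pi$ in a simulation that trails the real system.

Real time is divided into *rounds* of $\ell=\Theta(\log T)$ slots. The algorithm keeps counts $N'$, consisting of its real assignments and bookkeeping values on the idle pairs. At a round boundary $t$, let $z_j=\sum_{i\ge0}N'_{ij}-t$. To play $v$ for one round, it finds the vector $y$ supported on $F_v$ with

$$By=\ell b-(0,z).$$

It sends each type $i$ job of the round to server $j$ with probability $y_{ij}/(\ell\lambda_i)$, and it adds $y_{0j}$ to $N'_{0j}$.

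**Algorithm 1 (Shadowing).** The parameter $\kappa\ge1$ is a large constant.

*Step 1: Separate the vertices.* Run Pilot$(K,\eta)$ with $K=(4\kappa)^{|\mathcal V|+1}$. Choose $k\in\{0,\dots,|\mathcal V|\}$ such that no surviving vertex has its estimated gap in $(\eta(4\kappa)^k,\eta(4\kappa)^{k+1}]$. Put $\theta=2\eta(4\kappa)^k$. Let $\mathcal V_0$ contain the survivors with estimated gap at most $\theta/2$. Let $w$ be their average and $E_0$ the support of $w$.

*Step 2: Set up the simulation.* For each non-idle pair $e\notin E_0$, draw $r'_e$ independently from its posterior. Start a simulated copy of $\Pi$ from an empty system.

- Its arrivals replay the real arrivals after the pilot.
- On $E_0$, its stacks consist of the rewards of real jobs assigned after the pilot.
- Outside $E_0$, its stacks are generated artificially with means $r'_e$.

*Step 3: Maintain a reserve.* Let $s$ be the simulated time, and let $N(s)$ and $Q^{\max}(s)$ refer to the simulation. Let $\tilde N$ be the increase in $N'$ since the pilot. Define

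$$H=\ell+Q^{\max}(s)+\sum_{e\notin E_0}N_e(s),\qquad u=N(s)\mathbf 1_{E_0}+\kappa Hw-\tilde N.\tag{2}$$

If some vertex $v$ has $u_e\ge3\ell$ for all $e\in F_v$, play it for one round. Otherwise advance the simulation by one slot, which takes no real time. Repeat until the real horizon ends.

### 4.4. Copy-and-Pause Algorithm

This algorithm needs neither Assumption 2 nor a prior. To play $v$ for one slot, it sends each type $i$ job to server $j$ with probability $v_{ij}/\lambda_i$.

In a *copy slot*, the real arrivals are passed to a simulated instant-feedback policy $\Pi$, and its assignments are carried out. All other slots are *auxiliary*. The $n$th simulated job on pair $e$ is shown the $n$th entry of the real stack of $e$. For a non-idle pair $e$, let $N_e$ count simulated assignments, $X_e$ auxiliary assignments, and $O_e$ real observations.

**Algorithm 2 (Copy-and-pause).** The parameters $Q'$ and $L$ are large constant multiples of $Q$.

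*Step 1: Estimate.* Run Pilot$(1/\varepsilon,\eta)$ and freeze $\hat r$. Let $\hat v$ be the survivor with the best estimated value. Among the vertices that use $e$, let $v(e)$ be one that stayed active longest.

*Step 2: Copy.* Repeat the following until real time $T-L$, interrupting a pause if necessary. If $O_e\ge N_e$ for every non-idle $e$, execute a copy slot. Otherwise choose a violating $e$ and *pause*:

- (a) Play $v(e)$ until $X_e\ge\min\{\varepsilon N_e,Q'\}$.
- (b) Play $\hat v$ for $Q'$ slots.

If the simulated backlog ever exceeds $Q$, stop copying and play $\hat v$ until time $T-L$.

*Step 3: Drain.* Let $q$ be the final vector of simulated queue lengths. Maximize $\hat r\cdot x$ over

$$\mathcal P(q)=\{x\ge0:Bx=Lb-(0,q)\},$$

and call the maximizer $\hat x$. In the last $L$ slots, route with probabilities $\hat x_{ij}/(L\lambda_i)$.

If an instruction of either algorithm cannot be carried out, the algorithm routes arbitrarily from then on.

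## 5. Performance Analysis

### 5.1. Analysis of the Example

**Theorem 1.** *Let $m\ge2$ and $1\le\phi<m$. There are constants $a,c,Q_0>0$, depending only on $m$ and $\phi$, with the following property. Let $Q$ be an integer with $Q_0\le Q\le T/4$, and put $\delta=a/\sqrt Q$. Then $\mathcal S_m$ has an instant-feedback policy $\Pi$ whose backlog never exceeds $Q$, such that every standard policy $\Pi'$ satisfies*

$$Reg^{\Pi'}(\mu_\delta)\ge\phi\,Reg^\Pi(\mu_\delta)+c\sqrt Q.$$

*The same statement holds with a job-side policy $\Pi$.*

The standard policy may know the prior and use arbitrarily long queues. Since $\phi$ can be as large as desired, no system-independent multiplicative factor can replace the additive term.

### 5.2. Analysis of Algorithm 1

**Theorem 2.** *Suppose that Assumption 2 holds, $T$ is large, and $\mu$ has independent coordinates. Let $\Pi$ be an instant-feedback or job-side policy with $\mathbb E_\mu[Q^{\max}(T)]\le Q$. With suitable parameters, Algorithm 1 is a standard policy $\Pi'$ satisfying*

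$$Reg^{\Pi'}(\mu)\le Reg^\Pi(\mu)+C\big(\sqrt{Q\log T}+\log T\big).$$

*With probability at least $1-1/T$, its backlog never exceeds $C\log T$.*

The constant does not depend on $\mu$ or $\Pi$. In particular, the prior may vary with $T$ and concentrate on arbitrarily small gaps. Theorems 1 and 2 together determine the worst-case dependence on $Q$.

**Corollary 1.** *For every system satisfying Assumption 2, all large $T$ and all $Q\ge\log T$,*

$$SD(T,Q)\le C\sqrt{Q\log T}.$$

*For the system $\mathcal S_2$, we have $SD(T,Q)\ge c\sqrt Q$ whenever $Q_0\le Q\le T/4$. Both bounds also hold when job-side policies replace instant-feedback policies in (1).*

### 5.3. Analysis of Algorithm 2

**Theorem 3.** *Let $T$ be large, $0<\varepsilon\le1$, and $Q\ge\varepsilon^{-1}\log^2T$. Let $\Pi$ be an instant-feedback policy. With suitable parameters, Algorithm 2 is a standard policy $\Pi'$ such that*

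$$Reg^{\Pi'}(r)\le(1+\varepsilon)\,Reg^\Pi(r)+C\varepsilon^{-1}\sqrt Q\log T$$

*at every $r$ for which $\Pi$ satisfies $\mathbb P_r(Q^{\max}(T)>Q)\le1/T$.*

This result covers integer arrival rates, where a good policy may need long queues and may regularly use pairs outside the optimal fluid solution. Whenever $Reg^\Pi(r)$ is much larger than $\sqrt Q\log T$, late feedback leaves even its leading constant unchanged.

## 6. Discussion

### 6.1. Where Jobs Wait

SCZ contrast server-side queues with job-side queues. Under its assumptions, Corollary 1 quantifies that contrast. A job-side waiting room for $Q$ jobs can be worth order $\sqrt Q$, because it lets the platform postpone decisions until information arrives. Up to the logarithmic terms, it is never worth more.

### 6.2. The Role of the Assumptions

Both algorithms use the empty start, since the pilot needs prompt feedback. If every server began with $Q$ uninformative jobs, a standard policy would be blind for $Q$ slots.

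The short queues in Theorem 2 require some condition on the rates. Take one type with zero or two arrivals per slot, equally likely, and two servers with rewards $1$ and $0$. Under a backlog limit $q$, the best rule makes the first queue a reflected simple random walk on $\{0,\dots,q\}$, and it loses order $T/q$ to idleness. Without a limit, the loss is $O(\sqrt T)$.

Independence lets Algorithm 1 replace poor pairs by posterior draws. Under a correlated prior, a poor pair may carry information about good ones.

### 6.3. Scope of the Bounds

Our upper bounds concern what is achievable in the SCZ model. They are not guarantees for the two SCZ algorithms. Our algorithms enumerate vertices, and their constants grow rapidly with $I$ and $J$.

## 7. Concluding Remarks

For rates in general position and independent priors, the worst-case cost of learning slowdown is the square root of the backlog, up to logarithmic terms. For arbitrary rates and rewards, a square-root bound holds once a factor $1+\varepsilon$ is allowed. The example shows that the exponent $1/2$ cannot be lowered in either statement.

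Two questions remain open. One is whether the factor $\sqrt{\log T}$ in Corollary 1 is necessary. The other is whether a purely additive square-root bound holds for correlated priors or integer rates.

# E-Companion

Payoffs are at most $JT$, so events of probability $O(1/T)$ contribute $O(1)$ to regret. We repeatedly use Lindley's formula for a server-side queue:

$$Q_j(t)=\max_{0\le t'\le t}\Big[\sum_{i\ge1}\big(N_{ij}(t)-N_{ij}(t')\big)-(t-t')\Big].\tag{EC.1}$$

## EC.1. Preliminary Results

**Proof of Lemma 1.** Dual feasibility on the idle pairs gives $\alpha\ge0$. Since $\lambda<J$, an optimal primal solution has $x_{0j}>0$ for some $j$. Then $\alpha_j=0$, and hence $\beta_i\ge r_{ij}\ge0$, as in Lemma 1 of SCZ.

Let $U\ge0$ count the unfinished jobs by type. Then $BD(T)=(A(T)-U,T\mathbf 1)$. Since $r=B^\top(\beta,\alpha)-\rho$,

$$\mathbb E[r\cdot D(T)]=TR^*-\mathbb E[\beta\cdot U]-\mathbb E[\rho\cdot D(T)].$$

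This proves (i). For (ii), write $y/n$ as a convex combination of vertices. Each vertex has $v_e\le1$, so $\Delta_v\ge d_ev_e$. □

**Proof of Lemma 2.** Regard the pairs as edges of the complete bipartite graph between $\{0,1,\dots,I\}$ and the servers. The bases of $B$ are the spanning trees. Deleting an edge $e$ from a tree leaves one component that does not contain node $0$. Up to sign, the basic solution on $e$ is the sum of the right-hand sides over that component's types, minus the sum over its servers.

For the right-hand side $b$, this number has absolute value at least $\gamma$. Replacing $\tau b$ by $h$ changes it by at most $\|h-\tau b\|_1\le\gamma\tau/2$. Every basic solution therefore keeps its signs, and the claims follow. □

**Lemma EC.1.** *Suppose that Assumption 2 holds and that $\ell/\log T$ exceeds a sufficiently large constant. On an overwhelming event:*

*(i) every round is well defined and ends with $\|z\|_1\le\gamma\ell/4$;*

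*(ii) a round of $v$ increases $N'_e$ by an amount in $[\gamma\ell/4,3\ell]$ for $e\in F_v$, and by zero otherwise;*

*(iii) the backlog is at most $C_1\ell$, where $C_1$ does not depend on $\ell$.*

**Proof.** If $\|z\|_1\le\gamma\ell/4$, Lemma 2 gives $y_e\in[\gamma\ell/2,2\ell]$ on $F_v$. By Hoeffding's inequality, the realized increments differ from $y$ by at most $\gamma\ell/4$ in $\ell_1$ norm, except with probability $O(T^{-3})$. The next $z$ is the vector of column sums of this difference. Induction and a union bound give (i) and (ii).

The bookkeeping increments are nonnegative, and at most $M\ell$ jobs arrive in a round. Thus (iii) follows from (i) and (EC.1). □

For Algorithm 2, let $\xi(n)$ be the assignments made in the first $n$ auxiliary slots minus their slot-by-slot conditional means. Azuma's inequality gives, on an overwhelming event,

$$\|\xi(n)-\xi(n')\|_1\le C\sqrt{|n-n'|\log T}\qquad\text{for all }n,n'.\tag{EC.2}$$

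**Lemma EC.2.** *For $C_0$ large enough, the pilot of either algorithm has the following properties on an overwhelming event.*

*(i) From the end of phase $p$ onward, $|\hat r_e-r_e|\le2^{-p}/(8J)$ on the support of every vertex active in that phase. The estimated gaps of phase $p$ are within $2^{-p}/4$ of the true gaps.*

*(ii) A vertex deactivated in phase $p$ has $\Delta_v\ge\frac34K2^{-p}$. A vertex active in phase $p$ has $\Delta_v\le3JK2^{-p}$.*

*(iii) The sum over pilot slots of the gap of the vertex played is at most $CK\eta^{-1}\log T$.*

**Proof.** Put $n_p=C_04^p\log T$. In phase $p$, each non-idle pair used by an active vertex receives at least $cn_p$ jobs, by Lemma EC.1 or (EC.2). The backlog is at most $C_1\ell$ in the first case and $C\sqrt{n_p\log T}$ in the second. For large $C_0$, the pair therefore has at least $128J^24^p\log T$ observations.

On an overwhelming event, the mean of the first $n$ entries of every stack is within $\sqrt{2\log T/n}$ of its expectation, for all $n\le T$. This gives the first claim in (i).

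Since $\|v\|_1=J$, the value of each active vertex is estimated within $2^{-p}/8$. By induction, optimal vertices are never deactivated, and the rest of (i) follows. The deactivation rule then gives (ii), using $\Delta_v\le J$ when $p=1$. Summing $Cn_pK2^{-p}$ over the phases gives (iii). □

## EC.2. Proof of Theorem 1

Take $a\ge1$, and take $Q_0\ge m$ large enough that $\delta\le1/8$ and $Qe^{-Q/6}\le1$ for all $Q\ge Q_0$.

**Regret and mistakes.** Call a type 2 job a *mistake* if it is destined for server 1 when $\sigma=1$, or for another server when $\sigma=-1$. Let $W$ count the mistakes, and let $U=Q_\Sigma(T)$. Since $D_{11}=T-D_{01}-D_{21}$,

$$r\cdot D(T)=\tfrac12\big(\|A(T)\|_1-U\big)+\big(\tfrac14+\sigma\delta\big)(T-D_{01})-\sigma\delta D_{21}.$$

Also $R^*=\lambda/2+\frac14+\sigma\delta+\frac\delta2\mathbf 1\{\sigma=-1\}$. The number of type 2 jobs destined for server 1 exceeds $D_{21}$ by at most $U$. Therefore

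$$\delta\,\mathbb E[W]\le Reg\le\mathbb E[\delta W+D_{01}(T)+U].\tag{EC.3}$$

Let $p(n)$ be the Bayes error for determining $\sigma$ from $n$ entries of the stack of $(1,1)$. It is nonincreasing, and Hoeffding's inequality gives $p(n)\le e^{-2n\delta^2}$.

The Kullback–Leibler divergence per entry is at most $22\delta^2$. By Pinsker's inequality, $p(n)\ge1/4$ for $n\le1/(44\delta^2)$. Since $T\ge\delta^{-2}$,

$$\Gamma:=\sum_{n=0}^{T-1}p(n)\ge\frac1{176\,\delta^2}.$$

**Standard policies.** Before slot $t$, server 1 has completed at most $t-1$ jobs. The decision in slot $t$ thus depends only on the first $t-1$ entries of that stack, and on variables independent of both $\sigma$ and the stack. A type 2 job arrives with probability $1/2$, so (EC.3) gives

$$Reg^{\Pi'}(\mu_\delta)\ge\delta\Gamma/2.\tag{EC.4}$$

**An instant-feedback policy.** Let $k=\lfloor Q/m\rfloor$, so that $mk\ge Q/2$. Let $Z_t$ count the slots before $t$ without a type 2 arrival. The policy acts as follows.

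- It routes the type 2 job of slot $t$ according to the Bayes test on the first $n_t=\max\{m\min(t-1,k),Z_t\}$ entries of the stack.
- In each of the first $k$ slots, it sends $m$ type 1 jobs to server 1. Afterwards it sends one only when that server would otherwise idle.
- It sends the remaining jobs to distinct servers among the other $m+2$.

Server 1 never idles, so it receives at least $Z_t$ type 1 jobs before slot $t$. The required entries are therefore available.

The backlog grows by at most $m$ in each of the first $k$ slots. After that it never grows, and while positive it falls in every slot without a type 2 arrival. It is thus at most $Q$. At least $3Q$ slots follow slot $k$, so Hoeffding's inequality gives $\mathbb E[U]\le Qe^{-Q/6}\le1$.

The numbers $n_t$ depend only on the arrivals. Monotonicity of $p$ gives $\sum_{t\le k}p(n_t)\le\frac12+\Gamma/m$. For $t>k$ we have $2n_t\ge Q/2+Z_t$, so

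$$\sum_{t>k}\mathbb E[p(n_t)]\le e^{-a^2/2}\sum_{t\ge1}\Big(\frac{1+e^{-\delta^2}}2\Big)^{t-1}\le\frac{4e^{-a^2/2}}{\delta^2}.$$

By (EC.3),

$$Reg^\Pi(\mu_\delta)\le\frac{\delta\Gamma}{2m}+\frac{2e^{-a^2/2}}\delta+2.\tag{EC.5}$$

**A job-side policy.** For the first $Q$ slots, hold all type 2 jobs and serve type 1 at server 1. Then fix the destinations of the held jobs by the Bayes test on those $Q$ observations. Fix the destination of each later type 2 job on arrival, using $\max\{Q,Z_t\}$ observations.

Server 1 takes a type 2 job destined for it when there is one, and a type 1 job otherwise. The other servers take the remaining type 1 jobs and then the type 2 jobs destined for them. As before, server 1 never idles, the backlog is at most $Q$, and $\mathbb E[U]\le1$. The same calculation gives

$$Reg^\Pi(\mu_\delta)\le\frac{a^2e^{-2a^2}+4e^{-a^2}}{2\delta}+1.$$

Since $a\ge1$, this policy also satisfies (EC.5).

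**Conclusion.** For either comparison policy, (EC.4) and (EC.5) yield

$$Reg^{\Pi'}(\mu_\delta)-\phi\,Reg^\Pi(\mu_\delta)\ge\Big(\frac{1-\phi/m}{352}-2\phi e^{-a^2/2}\Big)\frac{\sqrt Q}a-2\phi.$$

Choose $a$ so that the bracket is positive, and then enlarge $Q_0$. □

## EC.3. Proof of Theorem 2

We choose $\kappa$ in Part 1 below. We then take $\ell=\Theta(\log T)$ large enough for Lemma EC.1, with $\ell\ge\kappa\log T$, and choose $C_0$ last.

Measure real time $t$ and arrivals $A(t)$ from the end of the pilot. We work on the events of Lemmas EC.1 and EC.2, and on the overwhelming event that

$$\|A(t)-A(s)-(t-s)\boldsymbol\lambda\|_1\le C\sqrt{|t-s|\log T}\qquad\text{for all }s,t\le T.\tag{EC.6}$$

**Part 1: The simulation always has the data it needs.** The vector $u$ in (2) starts nonnegative and is supported on $E_0$. Advancing the simulation does not decrease it. A round reduces only coordinates that are at least $3\ell$, and by at most $3\ell$. Hence $u\ge0$ throughout.

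For both kinds of comparison policy, $\|BN(s)-(A(s),s\mathbf 1)\|_1\le Q^{\max}(s)$. At round boundaries, $\|B\tilde N-(A(t),t\mathbf 1)\|_1\le\ell$. Put $\tau=s+\kappa H-t$. Since $Bw=b$, these bounds and (EC.6) give

$$\|Bu-\tau b\|_1\le2H+C\sqrt{(|\tau|+\kappa H)\log T}\le\frac\gamma4|\tau|+C_2H.\tag{EC.7}$$

The last step uses $H\ge\ell\ge\kappa\log T$, so $C_2$ does not depend on $\kappa$.

Let $C_3=\max\{4C_2,6|\mathcal V|\}/\gamma$, and suppose that $\tau\ge C_3H$. Then Lemma 2 applies with $h=Bu$. Thus $u$ is a convex combination of $|\mathcal V|$ vertices of that polytope, one of which has weight at least $1/|\mathcal V|$. On the support $F_v$ of this vertex,

$$u_e\ge\frac{\gamma\tau}{2|\mathcal V|}\ge3\ell.$$

In this case the algorithm plays a round.

Consequently, $\tau<C_3H$ whenever the algorithm advances the simulation. The server rows of (EC.7), together with $u\ge0$, then give $u_e\le C_4H$ for every $e$. The constant $C_4$ does not depend on $\kappa$. Since $w_e\ge\gamma/|\mathcal V|$ on $E_0$,

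$$t-s>(\kappa-C_3)H,\qquad \tilde N_e-N_e(s)\ge\Big(\frac{\kappa\gamma}{|\mathcal V|}-C_4\Big)H\quad(e\in E_0).$$

Choose $\kappa$ so that the first coefficient is at least $1$ and the second is at least $C_1$. The first inequality shows that the arrivals of simulated slot $s+1$ have already occurred. At most $C_1\ell$ real jobs are unfinished, so the second shows that all rewards needed through simulated slot $s$ have been observed.

Thus Algorithm 1 can always proceed, and $s\le t\le T$. Lemma EC.1 gives the backlog claim.

**Part 2: The simulation is a run of $\Pi$ under the prior.** Set $r'_e=r_e$ on $E_0$. The likelihood of the pilot history factors over pairs, so the posterior has independent coordinates. The set $E_0$ is determined by that history. Hence $r'$ and $r$ have the same joint law with the pilot history, and in particular $r'$ has law $\mu$. If the horizon ends during the pilot, set $r'=r$ and $\tilde N=0$.

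For the analysis, extend the post-pilot arrivals and stacks and run the simulation to time $T$. Given $r'$, this is exactly a run of $\Pi$ with mean rewards $r'$. Let $\rho'$ be the reduced costs for $r'$. Lemma 1 and the hypothesis give

$$\mathbb E[\rho'\cdot D(T)]\le Reg^\Pi(\mu),\qquad\mathbb E[Q^{\max}(T)]\le Q.\tag{EC.8}$$

By Lemma EC.2 and the choice of $k$, the output of the pilot satisfies

$$\Delta_v\le\theta\quad(v\in\mathcal V_0),\qquad\Delta_v\ge\kappa\theta\quad(v\notin\mathcal V_0),\tag{EC.9}$$

except with probability $O(T^{-2})$. By equality of the joint laws, the same is true of the gaps under $r'$. Assume from now on that both versions hold.

The optimal vertices for both matrices lie in $\mathcal V_0$, and the matrices agree on $E_0$. They therefore share an optimal vertex. This vertex is nondegenerate and determines the dual solution, so $\rho'_e=\rho_e\le\theta/\gamma$ on $E_0$.

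Now take $e\notin E_0$ and pivot it into the optimal basis. This produces a vertex $v\notin\mathcal V_0$ whose gap under $r'$ is $\rho'_ev_e\le\rho'_e$. Hence $\rho'_e\ge\kappa\theta$.

**Part 3: Comparing regrets.** Since $u\ge0$ and $\rho\cdot w\le\theta$, at every round boundary

$$\rho\cdot\tilde N\le\sum_{e\in E_0}\rho'_eN_e(T)+\kappa\theta\sum_{e\notin E_0}N_e(T)+\kappa\theta\big(\ell+Q^{\max}(T)\big).$$

Every coefficient of $N_e(T)$ here is at most $C\theta$, and $\|N(T)-D(T)\|_1\le Q^{\max}(T)$. Replace $N$ by $D$, and use $\kappa\theta\le\rho'_e$ outside $E_0$ together with $\theta\le C\eta$. This gives

$$\rho\cdot\tilde N\le\rho'\cdot D(T)+C\eta\big(\ell+Q^{\max}(T)\big).\tag{EC.10}$$

A pilot round of $v$ adds at most $3\ell\Delta_v/\gamma$ to $\rho\cdot N'$. By Lemma EC.2(iii), the pilot contributes at most $C\eta^{-1}\log T$.

Apply $r=B^\top(\beta,\alpha)-\rho$ to $N'$ at the last complete round, which ends at a deterministic time. The imbalance $z$, the final partial round and the unfinished jobs each cost $O(\ell)$. The regret of Algorithm 1 is therefore at most $C\ell$ plus the expectation of $\rho\cdot N'$ on the events above. By (EC.8) and (EC.10),

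$$Reg^{\Pi'}(\mu)\le Reg^\Pi(\mu)+C\big(\eta^{-1}\log T+\eta Q+\log T\big).$$

Take $\eta$ to be the largest power of two not exceeding $\min\{1/2,\sqrt{(\log T)/Q}\}$. □

## EC.4. Proof of Theorem 3

It suffices to prove the bound with $1+C\varepsilon$ in place of $1+\varepsilon$, for $\varepsilon\le1/(2IJ)$ and integer $Q$. The theorem then follows by rescaling $\varepsilon$ and $Q$ by constants.

Let $\eta$ be the largest power of two not exceeding $Q^{-1/2}$. Set $L=C_5Q$ and $Q'=C_6Q$, where the integer $C_5$ is chosen in Part 2 and the integer $C_6\ge C_5$ in Part 1.

By Lemma EC.2, the pilot lasts $O(Q\log T)$ slots, and its gaps sum to $O(\varepsilon^{-1}\sqrt Q\log T)$. If $T$ is less than $L$ plus the maximum pilot length, we simply play $\hat v$ after the pilot. Then $T=O(Q\log T)$, and the claim follows from $\Delta_{\hat v}\le\eta$, (EC.1) and (EC.2). Assume from now on that $T$ is larger.

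Let $p(e)$ be the last phase in which $v(e)$ is active. If this is not the final phase, Lemma EC.2(ii) gives $d_e\ge\frac34\varepsilon^{-1}2^{-p(e)}$. In all cases, $2^{-p(e)}\le2\varepsilon d_e+\eta$. Therefore, on an overwhelming event,

$$|\hat r_e-r_e|\le\varepsilon d_e+\eta,\qquad\Delta_{v(e)}\le C(d_e+\eta/\varepsilon),\qquad\Delta_{\hat v}\le\eta.\tag{EC.11}$$

Let $S$ be the total number of copy slots.

**Part 1: Pauses and queues.** Assume (EC.2), and assume that the simulated backlog stays at most $Q$.

Suppose that the real backlog has so far stayed at most $Q'$. Then stage (b) of a pause completes every job assigned before that stage. If $X_e\ge\varepsilon N_e$ after stage (a), the next pause for $e$ requires $N_e$ to grow by a factor $1+\varepsilon$. If $X_e\ge Q'$, there is no further pause for $e$, because $O_e\ge N_e+X_e-Q'$. There have thus been at most $C\varepsilon^{-1}\log T$ pauses.

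By (EC.2), any $n$ consecutive slots of $v(e)$ add at least $cn-C\log T$ to $X_e$. The total time in stage (a) for $e$ is therefore at most

$$C\min\{\varepsilon N_e(S),Q'\}+C\varepsilon^{-1}\log^2T.\tag{EC.12}$$

It follows that the number of auxiliary slots is at most $CC_6\varepsilon^{-1}Q\log T$.

Split each interval in (EC.1) into copy slots and auxiliary slots. The copy slots contribute at most the simulated queue length. In auxiliary slots, the mean input to each server is at most one. By (EC.2), the real backlog is at most

$$Q+C\sqrt{C_6Q/\varepsilon}\,\log T\le Q+C\sqrt{C_6}\,Q.$$

For large $C_6$, this is at most $Q'$. Induction on time shows that all the preceding bounds hold throughout.

In Step 3, the mean total input to server $j$ is at most $L-q_j$. This cancels the simulated queue length in (EC.1). The final real backlog is therefore $O(\sqrt{Q/\varepsilon}\,\log T)$.

**Part 2: The value of the drain.** Generate the arrivals of copy slots and auxiliary slots from two independent sequences. This is legitimate because the kind of slot is chosen before its arrivals are seen. Condition on all stacks, all random seeds and the auxiliary sequence. Then $S$ is a bounded stopping time for the copy arrivals, which we denote by $A(\cdot)$.

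Always $\|q\|_1\le Q+M$. For large $C_5$, we have $L\ge\|q\|_1$ and $L(J-\lambda)\ge\|q\|_1$, so $\mathcal P(q)$ is nonempty. Let $x^*$ maximize $r\cdot x$ over it. For $x\in\{x^*,\hat x\}$, define

$$y(x)=\mathbb E[N(S)+x],\qquad g(x)=(\mathbb E[S]+L)R^*-r\cdot y(x).$$

Since $BN(S)=(A(S),S\mathbf 1+q)$, Wald's identity gives $By(x)=(\mathbb E[S]+L)b$. Lemma 1(ii) now yields

$$d_e\,y_e(x)\le g(x)\qquad\text{for every }e.\tag{EC.13}$$

We next show that $g(x^*)\le Reg^\Pi(r)$. Take a primal and dual feasible basis for the program over $\mathcal P(q)$. Its basic solution for $b-(0,q)/L$ is nonnegative and is within $C/C_5$ of its basic solution for $b$. There are finitely many bases, so the negative entries of basic solutions for $b$ are bounded away from zero. For large $C_5$, independently of $r$, the basis is therefore feasible for $b$. Its dual solution $(\beta,\alpha)$ is then optimal for both programs, and

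$$r\cdot x^*=LR^*-\alpha\cdot q.$$

Continue the simulation to time $T$. Since $T-S\ge L\ge\|q\|_1$, the jobs present at time $S$ all finish. They leave $T-S-q_j$ slots at server $j$ for later jobs. By dual feasibility and nonnegativity,

$$r\cdot D(T)\le r\cdot N(S)+\beta\cdot\big(A(T)-A(S)\big)+\sum_j\alpha_j(T-S-q_j).$$

The dual solution is determined at time $S$, so the right side has expectation $TR^*-g(x^*)$. Hence $g(x^*)\le Reg^\Pi(r)$.

Since $\hat r\cdot\hat x\ge\hat r\cdot x^*$, (EC.11) and (EC.13) give

$$g(\hat x)-g(x^*)\le\sum_{e\text{ non-idle}}(\varepsilon d_e+\eta)\,\mathbb E[x^*_e+\hat x_e]+O(1)\le IJ\varepsilon\big(g(x^*)+g(\hat x)\big)+C\sqrt Q.$$

Rearranging,

$$g(\hat x)\le(1+4IJ\varepsilon)\,Reg^\Pi(r)+C\sqrt Q.\tag{EC.14}$$

**Part 3: Adding the losses.** Each unfinished job costs at most one. The regret of Algorithm 2 is therefore at most $g(\hat x)$, plus the expected final backlog, plus the expected sum of the gaps played in auxiliary slots before Step 3.

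The final backlog and the pilot each contribute $O(\varepsilon^{-1}\sqrt Q\log T)$. The stages (b) contribute at most $C\eta Q'\varepsilon^{-1}\log T$, which has the same order. By (EC.11), (EC.12) and $\Delta_{v(e)}\le J$, the stages (a) contribute at most

$$C\varepsilon\sum_ed_e\,\mathbb E[N_e(S)]+C\eta Q'/\varepsilon+C\varepsilon^{-1}\log^2T.$$

By (EC.13), the first term is at most $C\varepsilon\,g(x^*)\le C\varepsilon\,Reg^\Pi(r)$. The other two terms are $O(\varepsilon^{-1}\sqrt Q\log T)$. The excluded events have probability $O(1/T)$ and cost $O(1)$. Adding these bounds to (EC.14) completes the proof. □
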